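# Variational Inference with Fixed-Variance Gaussian Mixtures Is Langevin Dynamics with Capped Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) with a mixture of $n$ Gaussians of fixed variance $\epsilon^2$ is carried out by gradient descent on the means. This particle system is commonly viewed as a deterministic substitute for Langevin dynamics. That view requires the components to overlap, which in high dimension takes an enormous $n$. We determine the trajectory of the algorithm for every $n$ and every target with a smooth potential, without convexity or isoperimetry. From a random start, the mixture follows a Langevin algorithm whose temperature is the probability of attributing a sample to the wrong component. This temperature can be replaced by a deterministic rule: the noise is on while the entropy is below that of $\mathcal N(0,\epsilon^2n^{2/d}I_d)$, and off above it. When $\epsilon^2n^{2/d}$ is small, the method reduces to independent gradient descents on the potential. On bounded time intervals, the squared Wasserstein error per coordinate is $O((\epsilon^2+d^{-1/3})\log^2(1/\epsilon))$, uniformly in $n$. The proof rests on an approximate displacement convexity inequality for the mollified entropy. For strongly log-concave targets, the same inequality shows that gradient descent and all local minimizers are nearly globally optimal, for every $n$.

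## 1 Introduction

Bayesian computation requires tractable approximations of a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalizing constant is unknown. Sampling methods such as the Langevin algorithm obtain them by adding noise to gradient descent on $V$. Variational inference instead solves
$$\min_{q\in\mathcal C}\mathrm{KL}(q|\pi)\tag{1}$$
over a parametric family $\mathcal C$. When $\mathcal C$ consists of Gaussians and $V$ is strongly convex, the dynamics of this optimization are well understood (Lambert et al., 2022; Diao et al., 2023).

Huix, Korba, Durmus and Moulines (2024) studied (1) for equally weighted mixtures of $n$ Gaussians with covariance $\epsilon^2I_d$. They proved that gradient descent on the means decreases the objective. For targets that are themselves mixtures of such Gaussians, they also bounded the global minimum by $C_\pi^2(1+\log n)/n$.

These results leave open which distribution the algorithm produces. The objective is not convex, and $C_\pi^2=\epsilon^{-2d}$ already for a standard Gaussian target. Mean-field limits do not settle the question either, since they let $n$ grow until the components overlap heavily. In high dimension one needs to understand the algorithm when they do not.

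**Contributions.** We show that for small $\epsilon$ and large $d$, the effect of $n$ and $\epsilon$ is captured by the single number
$$\beta=\epsilon^2n^{2/d}.$$
Our main result, Theorem 3, identifies the whole trajectory for every smooth target, multimodal or not. It is that of a Langevin algorithm which injects noise only while its entropy stays below that of $\mathcal N(0,\beta I_d)$. As $\beta$ grows, mixture VI thus passes from an ensemble of gradient descents on $V$, through Langevin dynamics at a self-adjusting temperature, to ordinary Langevin dynamics.

For strongly log-concave targets we also prove linear convergence to a nearly optimal value of (1), for every $n$ (Theorem 6). Both results concern the unmodified algorithm of Huix et al. with exact gradients. The step size depends on $n$ only through $\log n$.

Section 2 describes the geometry of the objective. Section 3 identifies the trajectory, and Section 4 studies the quality of its endpoint. Section 5 discusses earlier work.

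**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for a random vector $U$. The Jacobian of $f$ is $Df$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The space $\mathcal P_2$ of laws with finite second moment carries the Wasserstein distance $W_2$. For a density $\rho$,
$$h(\rho)=-\int\rho\log\rho,\qquad \sigma(\rho)^2=\operatorname{Var}_\rho(\log\rho).$$
The density of $\mathcal N(0,\epsilon^2I_d)$ is $k_\epsilon$. We set $V_\epsilon=k_\epsilon\star V$ and $\Lambda=\log(1/\epsilon)$. The letter $c$ denotes universal constants that may change from line to line. Throughout, $n\ge2$ and $\epsilon\le1/2$.

## 2 The mollified relative entropy

For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let
$$q_x=\frac1n\sum_{i=1}^nk_\epsilon(\cdot-x_i),\qquad F(x)=\mathrm{KL}(q_x|\pi).$$
We represent a sample of $q_x$ as $Y=X+\epsilon Z$. Here $X=x_J$, the label $J$ is uniform on $\{1,\dots,n\}$, and $Z$ is an independent standard Gaussian vector. Let $p_i(y)=\mathbb P(J=i\mid Y=y)$ and $P=p_J(Y)$. Bayes' formula reads
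$$\log q_x(Y)=-H-\tfrac12(|Z|^2-d)-\log P,\qquad H:=\tfrac d2\log(2\pi e\beta).\tag{2}$$
In particular $h(q_x)=H+\mathbb E\log P\le H$, as observed by Jaakkola and Jordan (1998).

With $s=1-\sum_ip_i^2$, we define the *overlap* and the *roughness* of the mixture by
$$\theta(x)=\mathbb E\,s(Y),\qquad R(x)=\epsilon^2\,\mathbb E\big[s(Y)\,|\nabla\log q_x(Y)|^2\big].$$
The overlap is the probability that a label drawn from $(p_i(Y))_i$ differs from $J$. The roughness is a rescaled Fisher information, counted only where components overlap. It is small for well separated components and also for a smooth mixture. It is of order $d$ when all the means coincide.

### 2.1 Algorithm

The Wasserstein gradient of the objective at the $i$-th mean is
$$g_i(x)=n\nabla_{x_i}F(x)=\nabla V_\epsilon(x_i)+v_i,\qquad v_i=\mathbb E[\nabla\log q_x(Y)\mid J=i].$$
The algorithm is
$$x^{l+1}=x^l-\gamma\,g(x^l).\tag{3}$$
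We write $q_l=q_{x^l}$ and $\theta_l=\theta(x^l)$.

**Assumption 1.** The potential is $C^2$ and $-I_d\preceq\nabla^2V\preceq I_d$.

An $L$-smooth potential is brought to this form by a dilation, which replaces $\epsilon$ by $\epsilon\sqrt L$ and $\gamma$ by $\gamma L$.

**Assumption 2.** The initial means are independent with law $\mathcal N(0,\zeta^2I_d)$ for some $\zeta>0$. The step size satisfies $\gamma\le\epsilon^4/M$, where $M=2+12\log n$.

Since $\epsilon\nabla\log q_x(Y)=-\mathbb E[Z\mid Y]$ and $\nabla V_\epsilon(X)=\mathbb E[\nabla V(Y)\mid J]$, we have
$$\|v_J\|\le\|\nabla\log q_x(Y)\|\le\frac{\sqrt d}{\epsilon},\qquad\|\nabla V(Y)-\nabla V_\epsilon(X)\|\le\|\nabla V(Y)-\nabla V(X)\|\le\epsilon\sqrt d.\tag{4}$$

### 2.2 Smoothness and approximate convexity

**Proposition 1.** *Under Assumption 1, for every $x$ the symmetric matrix $\epsilon^2Dg(x)$ has its spectrum in $[-2,M]$, and*
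$$\frac{\epsilon^2}{n}\operatorname{tr}Dg(x)\le\min\big\{2d,\ \epsilon^2d+6\sqrt d-R(x)\big\}.$$

The proof is in Appendix A. For $\gamma\le\epsilon^2/M$, the spectral bound gives a descent lemma that needs no moment condition on the iterates:
$$F(x^{l+1})\le F(x^l)-\tfrac\gamma2\|g_J(x^l)\|^2.\tag{5}$$
The trace bound says that rough configurations are unstable.

Huix et al. asked whether a small $\epsilon$ makes the objective convex for strongly log-concave targets. It does not. If all means equal $z$ and $\sum_iw_i=0$, formula (15) below shows that the second derivative of $F$ in the direction $w\neq0$ is
$$\mathbb E\big[w_J^\top(\nabla^2V_\epsilon(z)-\epsilon^{-2}I_d)w_J\big]<0.$$
The next inequality takes the place of convexity. Set
$$\mathcal E(x)=\Lambda^2\big(R(x)+\epsilon^2d+\sqrt d\big).$$

**Proposition 2.** *Let $x$ be any configuration and $\theta=\theta(x)$. Let $\rho\in\mathcal P_2$ be a density with $\log\rho\in L^2(\rho)$, and let $\Phi$ be the optimal transport map from $q_x$ to $\rho$. Then*
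$$-h(q_x)+\mathbb E\big[v_J\cdot(\Phi(Y)-Y)\big]\le-\theta\,h(\rho)-(1-\theta)H+\tfrac12\sigma(\rho)+\epsilon\sqrt d\,W_2(q_x,\rho)+c\,\mathcal E(x).$$

The proof is in Appendix B. For the exact entropy gradient, displacement convexity would bound the left side by $-h(\rho)$. For the mollified gradient, only a fraction $\theta$ of the entropy of $\rho$ is felt, and the rest is replaced by the cap $H$.

## 3 Optimization Guarantees

Given temperatures $\tau_l\in[0,1]$ and independent standard Gaussian vectors $G_l$, consider the Langevin algorithm
$$\xi_l'=\xi_l+\sqrt{2\gamma\tau_l}\,G_l,\qquad\xi_{l+1}=\xi_l'-\gamma\nabla V(\xi_l'),\qquad\nu_l=\operatorname{Law}(\xi_l).\tag{6}$$
Laws are taken conditionally on $x^0$. We use two schedules.

- The *overlap schedule* is $\tau_l=\theta_l$.
- The *capped schedule* takes for $\tau_l$ the largest $\tau\in[0,1]$ such that
$$h\big(\nu_l\star\mathcal N(0,(d^{-1/3}+2\gamma\tau)I_d)\big)\le H,$$
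and sets $\tau_l=0$ if there is no such $\tau$.

The capped schedule makes no reference to the particles, and it involves $n$ and $\epsilon$ only through $\beta$. The term $d^{-1/3}$ is a vanishing regularization.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $T>0$ and let $\beta_0=\zeta^2e^{-4T}/2$. There is a constant $C$, depending only on $T$ and $\zeta$, such that with probability at least $1-4e^{-\sqrt d}$,*
$$\max_{l\le T/\gamma}\ \frac1d\,W_2^2(q_l,\nu_l)\le C\,\big(\epsilon^2+d^{-1/3}\big)\log^2\frac1\epsilon,$$
*where $\nu_l$ is defined as follows.*

*(i) If $\beta\ge\beta_0$, it is the law of (6) started from $\mathcal N(0,\zeta^2I_d)$, with either the overlap schedule or the capped schedule.*

*(ii) If $\beta<\beta_0$, it is the empirical measure of the $n$ non-interacting gradient descents $z_i^{l+1}=z_i^l-\gamma\nabla V(z_i^l)$ started from $z^0=x^0$.*

The theorem covers three regimes.

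- If $\log n=o(d)$, then $\beta\sim\epsilon^2$, and (ii) applies for small $\epsilon$. The entropy term of the objective has no effect at leading order.
- If the regularized entropy of the ordinary Langevin algorithm stays below $H$ up to time $T$, the capped schedule is identically $1$. In case (i), mixture VI then reproduces that algorithm.
- In between, it follows Langevin dynamics at a reduced temperature.

For a product target, $\nu_l$ in (i) is a product measure. With the capped schedule, the $nd$-dimensional system is then described by one-dimensional recursions coupled through a single scalar.

**Example.** Let $\pi=\mathcal N(0,I_d)$ and $\beta_0\le\beta<1$. The capped schedule gives $\nu_l=\mathcal N(0,u_lI_d)$ with $u_{l+1}=(1-\gamma)^2(u_l+2\gamma\tau_l)$. As $\gamma\to0$ and $d\to\infty$, the variance at time $t=\gamma l$ tends to
$$\min\{\beta,\ 1-(1-\zeta^2)e^{-2t}\}\quad\text{if }\zeta^2\le\beta,\qquad\max\{\beta,\ \zeta^2e^{-2t}\}\quad\text{if }\zeta^2>\beta.$$
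The fitted variance therefore stops at $\beta$. By Lemma 5 below, the family contains mixtures that are far closer to $\pi$ in $W_2$ when $\epsilon$ is small. The variance deficit is thus caused by the objective.

The proof uses two lemmas on the random start, both proved in Appendix C. The first says that the trajectory spends little time in rough configurations.

**Lemma 4.** *Under Assumptions 1 and 2, for each integer $K$, with probability at least $1-2e^{-d}$,*
$$\gamma\sum_{l<K}\mathcal E(x^l)\le c\,\Lambda^2(\epsilon^2d+\sqrt d)\big(\gamma K+\log(2+1/\zeta)\big).$$

**Lemma 5.** *Under Assumption 2, with probability at least $1-e^{-\sqrt d}$,*
$$W_2^2\Big(\frac1n\sum_i\delta_{x_i^0},\ \mathcal N(0,\zeta^2I_d)\Big)\le c\,\zeta^2\big(d\,n^{-2/d}+\sqrt d\big).$$

*Proof of Theorem 3.* **Step 1: one iteration.** For now, let $\nu_0\in\mathcal P_2$, the schedule and a parameter $\delta\in(0,1]$ be arbitrary. Put
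$$\rho_l=k_\delta\star\nu_l,\qquad\rho_l'=k_\delta\star\operatorname{Law}(\xi_l'),\qquad w_l=W_2(q_l,\rho_l),\qquad w_l'=W_2(q_l,\rho_l'),$$
and suppose that $\sigma(\rho'_l)<\infty$.

The heat flow satisfies the following evolution variational inequality (Ambrosio et al., 2008, Chapter 11). If $\rho,q\in\mathcal P_2$ have finite entropy and $\rho'=\rho\star\mathcal N(0,2aI_d)$, then
$$W_2^2(q,\rho')\le W_2^2(q,\rho)+2a\big(h(\rho')-h(q)\big).$$
Taking $a=\gamma\tau_l$, and using $2\gamma\le\epsilon^2$ for the second bound, we get
$$w_l'^2\le w_l^2+2\gamma\tau_l\big(h(\rho_l')-h(q_l)\big),\qquad w_l'\le w_l+\epsilon\sqrt d.\tag{7}$$

Let $Y=X+\epsilon Z\sim q_l$, and let $\Phi$ be the optimal map from $q_l$ to $\rho_l'$. On an enlarged probability space we can write $\Phi(Y)=\xi_l'+\delta G$, where $G$ is standard Gaussian and independent of $\xi_l'$. Then $Y-\gamma g_J$ has law $q_{l+1}$, and $\Phi(Y)-\gamma\nabla V(\xi_l')$ has law $\rho_{l+1}$.

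By (4), the vector $f=\nabla V_\epsilon(X)-\nabla V(\xi_l')$ satisfies $\|f\|\le w_l'+(\epsilon+\delta)\sqrt d$. Also $\gamma\|v_J\|^2\le\epsilon^2d$. Hence
$$\begin{aligned}w_{l+1}^2&\le\|Y-\Phi(Y)-\gamma v_J-\gamma f\|^2\\&\le w_l'^2+2\gamma\,\mathbb E[v_J\cdot(\Phi(Y)-Y)]+c\gamma\big(w_l'^2+(\epsilon^2+\delta^2)d\big).\end{aligned}$$
We insert (7) and Proposition 2. The entropy terms add up to $2\gamma$ times
$$\tau_l\big(h(\rho_l')-h(q_l)\big)+h(q_l)-\theta_lh(\rho_l')-(1-\theta_l)H=(\tau_l-\theta_l)\big(h(\rho_l')-H\big)-(1-\tau_l)\big(H-h(q_l)\big).$$
Since $h(q_l)\le H$, we obtain
$$w_{l+1}^2\le(1+c\gamma)w_l^2+2\gamma(\tau_l-\theta_l)\big(h(\rho_l')-H\big)+\gamma\,\sigma(\rho_l')+c\gamma\big(\mathcal E(x^l)+\delta^2d\big).\tag{8}$$

**Step 2: case (i).** Take $\nu_0=\mathcal N(0,\zeta^2I_d)$ and $\delta=d^{-1/6}$. For the overlap schedule, the second term on the right of (8) vanishes.

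For the capped schedule, that term is nonpositive. Indeed, entropy is continuous along the heat flow, so $h(\rho_l')<H$ forces $\tau_l=1$. By definition, $h(\rho_l')>H$ forces $\tau_l=0$.

We next bound $\sigma(\rho'_l)$. Poincaré constants are subadditive under convolution. The map $y\mapsto y-\gamma\nabla V(y)$ multiplies them by at most $(1+\gamma)^2$. Thus $\rho_l'$ has Poincaré constant at most $C$ for $l\le T/\gamma$. Its Fisher information is at most $d/\delta^2$, so
$$\sigma(\rho_l')^2\le C\int|\nabla\log\rho_l'|^2\rho_l'\le Cd/\delta^2=Cd^{4/3}.$$

Finally, $n^{-2/d}\le\epsilon^2/\beta_0$, so Lemma 5 gives $w_0^2\le C(\epsilon^2d+d^{2/3})$. Iterating (8) and applying Lemma 4 yields
$$w_l^2\le C\Lambda^2(\epsilon^2d+d^{2/3})\qquad\text{for } l\le T/\gamma.$$
We conclude with $W_2(\rho_l,\nu_l)\le\delta\sqrt d$.

**Step 3: case (ii).** Take $\nu_0=\frac1n\sum_i\delta_{x_i^0}$, $\tau_l=0$ and $\delta=\epsilon$. Then $\rho_l=\rho_l'=q_{z^l}$ and $w_0=0$.

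Let $P_l$ be the variable $P$ of Section 2 for the configuration $z^l$. Given $J=i$, with $u_j=(z_j^l-z_i^l)/\epsilon$,
$$P_l^{-1/2}=\Big(\sum_je^{Z\cdot u_j-|u_j|^2/2}\Big)^{1/2}\le\sum_je^{Z\cdot u_j/2-|u_j|^2/4}.$$
Moreover $|z_j^l-z_i^l|\ge(1-\gamma)^l|x_j^0-x_i^0|\ge e^{-2T}|x_j^0-x_i^0|$. Averaging over $(J,Z)$ gives, for all $l\le T/\gamma$,
$$\mathbb E\,P_l^{-1/2}\le N:=\frac1n\sum_{i,j}\exp\Big(-\frac{e^{-4T}|x_i^0-x_j^0|^2}{8\epsilon^2}\Big).$$
The mean of $N$ over the initialization is at most
$$1+n(1+\beta_0/\epsilon^2)^{-d/2}\le1+(\beta/\beta_0)^{d/2}\le2.$$
So $N\le e^{\sqrt d}$ with probability at least $1-2e^{-\sqrt d}$.

On this event, Markov's inequality gives $\mathbb P(-\log P_l\ge2\sqrt d+2a)\le e^{-a}$ for all $a\ge0$. Hence $\|\log P_l\|\le c\sqrt d$. By (2), both $H-h(\rho_l')$ and $\sigma(\rho_l')$ are at most $c\sqrt d$. We conclude from (8) and Lemma 4 as in Step 2. ∎

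## 4 Approximation Guarantees

We now compare the output of the algorithm with the best mixture of the same size.

**Assumption 3.** There is $\alpha>0$ such that $\nabla^2V\succeq\alpha I_d$.

Let $\pi_\tau\propto e^{-V/\tau}$. Its entropy is continuous in $\tau$ and tends to $-\infty$ as $\tau\to0$. Let $\tau_*$ be the largest $\tau\in(0,1]$ with $h(\pi_\tau)\le H$, and write $\pi_*=\pi_{\tau_*}$. Expanding the divergences gives
$$\mathcal D(x):=F(x)-\mathrm{KL}(\pi_*|\pi)=\tau_*\mathrm{KL}(q_x|\pi_*)+(1-\tau_*)\big(h(\pi_*)-h(q_x)\big).$$
The last term is nonnegative, because $h(\pi_*)=H$ whenever $\tau_*<1$. In particular $\inf F\ge\mathrm{KL}(\pi_*|\pi)$, and
$$F(x)-\inf F\le\mathcal D(x),\qquad\tau_*\mathrm{KL}(q_x|\pi_*)\le\mathcal D(x).\tag{9}$$
This is the Gibbs variational principle under the constraint $h\le H$. The next theorem shows that local optimization nearly attains this lower bound.

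**Theorem 6.** *Suppose Assumptions 1 and 3 hold, and let*
$$\Delta=\Lambda^2(\epsilon^2d+\sqrt d)+\epsilon^2d/\alpha.$$

*(i) For every $n$, every local minimizer $x$ of $F$ satisfies $\mathcal D(x)\le c\Delta$.*

*(ii) If Assumption 2 also holds and $\gamma K\ge\log(2+1/\zeta)$, then with probability at least $1-2e^{-d}$,*
$$\mathcal D(x^l)\le e^{-\alpha\gamma K/2}\,W_2^2(q_0,\pi_*)+c\Delta\qquad\text{for all }l\ge2K.$$

For fixed $\alpha$, the ratio $\Delta/d$ tends to zero when $d\to\infty$ and then $\epsilon\to0$. The optimal value itself can be of order $d$. In the Gaussian example, $\mathrm{KL}(\pi_*|\pi)=\frac d2(\beta-1-\log\beta)$. By (9), the output is close to the tempered target $\pi_*$, which equals $\pi$ exactly when $H\ge h(\pi)$.

*Proof.* Fix $x$, and let $\Phi$ be the optimal map from $q_x$ to $\pi_*$. Put $U=Y-\Phi(Y)$ and $w=\|U\|$. Strong convexity and (4) give
$$\mathbb E[\nabla V_\epsilon(X)\cdot U]\ge\int V\,(q_x-\pi_*)+\frac\alpha2w^2-\epsilon\sqrt d\,w.$$
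Every log-concave density on $\mathbb R^d$ satisfies $\sigma^2\le d$ (Fradelizi et al., 2016). Since $H\ge h(\pi_*)$, Proposition 2 gives
$$\mathbb E[v_J\cdot U]\ge h(\pi_*)-h(q_x)-\epsilon\sqrt d\,w-c\,\mathcal E(x).$$
We add the two bounds and use $2\epsilon\sqrt d\,w\le\alpha w^2/4+4\epsilon^2d/\alpha$. This yields
$$\mathbb E[g_J\cdot U]\ge\mathcal D(x)+\frac\alpha4w^2-\mathcal E'(x),\qquad \mathcal E'(x):=c\,\mathcal E(x)+4\epsilon^2d/\alpha.\tag{10}$$

At a local minimizer, $g=0$ and $\operatorname{tr}Dg\ge0$. Proposition 1 then gives $R(x)\le\epsilon^2d+6\sqrt d$, and (i) follows from (10).

For (ii), let $w_l=W_2(q_l,\pi_*)$. Expanding $w_{l+1}^2\le\|U-\gamma g_J\|^2$ and using (5) and (10), we get
$$w_{l+1}^2\le(1-\alpha\gamma/2)\,w_l^2-2\gamma\,\mathcal D(x^{l+1})+2\gamma\,\mathcal E'(x^l).$$
We iterate this for $l<K$, using $\mathcal D\ge0$. We then sum it over $K\le l<2K$, using that $\mathcal D(x^l)$ is nonincreasing. The result is
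$$2\gamma K\,\mathcal D(x^{2K})\le e^{-\alpha\gamma K/2}w_0^2+2\gamma\sum_{l<2K}\mathcal E'(x^l).$$
Since $\gamma K\ge\log(2+1/\zeta)>1/2$, Lemma 4 and the monotonicity of $\mathcal D(x^l)$ conclude the proof. ∎

## 5 Related work

*Theoretical guarantees for mixture VI.* The closest work is Huix et al. (2024). Their smoothness constant is of order $n$ and depends on an assumed moment bound along the trajectory. For $\pi=\mathcal N(0,I_d)$, their approximation bound is small only when $n\gg\epsilon^{-2d}$. Our results locate the leading-order transition at $n=\epsilon^{-d}$ and describe the algorithm on both sides of it. Lambert et al. (2022) introduced Gaussian particle flows, and Petit-Talamon et al. (2025) developed schemes with learned isotropic variances. Soletskyi et al. (2024) and Fogliani et al. (2026) analyze mode collapse and annealing for Gaussian mixture targets. Ba et al. (2022) study a related variance collapse for Stein variational gradient descent. To our knowledge, no earlier result identifies the trajectory of (3) for general targets and arbitrary $n$.

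*Mollified entropies.* Scheme (3) is a blob method in the sense of Carrillo et al. (2019). Recent results on related schemes include the quantitative diffusive limits of Agazzi et al. (2026) and the convergence of implicit particle methods under $n\epsilon^d\to\infty$ (Deng et al., 2026). These works recover the unregularized diffusion equation in fixed dimension. The limit in Theorem 3 is in general a different evolution.

*Techniques.* Lemma 4 is a pathwise, discrete-time form of the joint-entropy argument of Banerjee et al. (2025). Balasubramanian (2026) applies that argument to kernel score dynamics, where self-interaction is an error that must vanish. Here self-interaction is of order one and sets the temperature. Proposition 2 uses the transport method of Cordero-Erausquin (2002). The matrix $S$ in its proof plays the role of a Stein kernel, as in Ledoux et al. (2015). The Gaussian Poincaré inequality was applied to $\log q_x$ by Polyanskiy and Verdú (2014). Lemma 5 is the classical soft-covering argument (Han and Verdú, 1993; Hayashi, 2006).

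## 6 Conclusion

In high dimension, gradient descent on a mixture of narrow Gaussians behaves as a Langevin algorithm whose noise is limited by the entropy that $n$ components can carry. Its temperature is the overlap between components. The overlap can be estimated from samples of the mixture alone, so it can be monitored during training.

The results have three limitations. They hold at leading order in $d$, with an error of order $\epsilon^2\log^2(1/\epsilon)$ per coordinate that remains at fixed $\epsilon$. Without convexity, the time horizon is bounded. Monte Carlo gradients, learned weights and learned covariances are not covered.

## Impact statement

This work is theoretical. It identifies a systematic way in which mixture approximations can understate posterior uncertainty.

## Appendix

Appendices A and B prove Propositions 1 and 2. Appendix C proves the two lemmas on the initialization.

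In Appendices A and B we divide all lengths by $\epsilon$, so that $Y=X+Z$. This leaves $P$, $\theta$, $R$ and $v_J\cdot(\Phi(Y)-Y)$ unchanged, and it multiplies $Dv$ by $\epsilon^2$. It shifts $h(q_x)$, $h(\rho)$ and $H$ by one common constant, which cancels in Proposition 2.

### A Proof of Proposition 1

Write $q=q_x$ and
$$m(y)=\mathbb E[X\mid Y=y],\qquad\Gamma(y)=\operatorname{Cov}(X\mid Y=y),\qquad r=1-s=\sum_ip_i^2.$$
Then $\mathbb E[P\mid Y]=r(Y)$, and differentiation gives
$$\nabla p_i=p_i(x_i-m),\qquad Dm=\Gamma,\qquad\nabla\log q=m-y,\qquad\nabla^2\log q=\Gamma-I_d.\tag{11}$$
We also have
$$\mathbb E\big[|Z|^2\mid Y\big]=|\nabla\log q(Y)|^2+\operatorname{tr}\Gamma(Y).\tag{12}$$
Inside expectations, functions are evaluated at $Y$ unless stated otherwise.

**Lemma 7.** *Let $b=\mathbb E[P|X-m|^2]$ and $b'=\mathbb E[r\operatorname{tr}\Gamma]$. Then*
$$\mathbb E[P(|Z|^2-d)]=b-b',\qquad\mathbb E[r(|Z|^2-d)]=4b-2b',\qquad b+b'\le3\sqrt d,\tag{13}$$
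*and, pointwise,*
$$|\nabla s|^2\le4\,s\,r\operatorname{tr}\Gamma.\tag{14}$$

*Proof.* By (11),
$$\operatorname{tr}\nabla^2p_i=p_i\big(|x_i-m|^2-\operatorname{tr}\Gamma\big),\qquad\operatorname{tr}\nabla^2r=\sum_ip_i^2\big(4|x_i-m|^2-2\operatorname{tr}\Gamma\big).$$
The two equalities in (13) follow from the Gaussian identity $\mathbb E[f(Z)(|Z|^2-d)]=\mathbb E\operatorname{tr}\nabla^2f(Z)$, applied conditionally on $J$.

They imply $b+b'=\mathbb E[(r-3P)(|Z|^2-d)]$. Both $r$ and $P$ lie in $[0,1]$, so each has standard deviation at most $1/2$. Hence $b+b'\le2\sqrt{2d}\le3\sqrt d$.

Finally, $\nabla r(y)=2\operatorname{Cov}(P,X\mid Y=y)$ and $\operatorname{Var}(P\mid Y=y)\le r(1-r)$. Cauchy–Schwarz gives (14). ∎

Differentiating $\int q\log q$ twice in a direction $w\in(\mathbb R^d)^n$ gives
$$\frac1n\,w^\top(Dv)\,w=\mathbb E\big[(\mathbb E[w_J\cdot Z\mid Y])^2\big]+\mathbb E\big[w_J^\top(\Gamma-I_d)w_J\big].\tag{15}$$
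The first term lies in $[0,\|w_J\|^2]$. So the spectrum of $Dv$ lies between $-1$ and $\max_i\mathbb E[\operatorname{tr}\Gamma\mid J=i]$.

Given $J=i$, put $u_j=x_j-x_i$ and $\ell_j=Z\cdot u_j-|u_j|^2/2$. Then $p_j\propto e^{\ell_j}$ and $\ell_i=0$, so
$$\sum_jp_j\ell_j=\log\sum_je^{\ell_j}+\sum_jp_j\log p_j\ge-\log n.$$
Therefore
$$\tfrac14\operatorname{tr}\Gamma\le\tfrac14\sum_jp_j|u_j|^2\le\log n+\max_j\big(Z\cdot u_j-|u_j|^2/4\big).$$
Since $\mathbb E\,e^{Z\cdot u_j/2-|u_j|^2/8}=1$, Jensen's inequality bounds the mean of the maximum by $2\log n$. Thus the spectrum of $Dv$ lies in $[-1,12\log n]$.

Taking the trace in (15) gives
$$\frac1n\operatorname{tr}Dv=\mathbb E[P|Z|^2]-\mathbb E|\nabla\log q|^2\le d.$$
By (12), $\mathbb E|\nabla\log q|^2=R+\mathbb E[r|Z|^2]-b'$. Using $\mathbb EP=\mathbb Er$ and (13), we find
$$\frac1n\operatorname{tr}Dv=-R-3b+2b'\le-R+6\sqrt d.$$
The potential adds to $\epsilon^2Dg$ a block-diagonal matrix of operator norm at most $\epsilon^2$. This proves Proposition 1. ∎

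### B Proof of Proposition 2

Set $\eta=\epsilon^2$. In the rescaled units, the term $\epsilon\sqrt d\,W_2$ becomes $\eta\sqrt d\,W_2$.

Let $\tilde Z$ be standard Gaussian and $\lambda$ uniform on $[0,1]$, independent of each other and of $(J,Z)$. Put
$$\tilde Y=X+\lambda Z+\sqrt{1-\lambda^2}\,\tilde Z.$$
Given $\lambda$, the pair $(J,\tilde Y)$ has the law of $(J,Y)$. Write $\tilde{\mathbb E}$ for expectation over $\tilde Z$ alone, and define
$$S=\tilde{\mathbb E}\,\Gamma(\tilde Y)+\eta I_d,\qquad t=\tilde{\mathbb E}\,s(\tilde Y)\in(0,1).$$
Then $\mathbb E\,t=\theta$. We will express the entropy gradient through $S$, and then show that $S$ is close to $tI_d$.

**Step 1: integration by parts.** For smooth Lipschitz functions, the Gaussian covariance identity (Bobkov et al., 2001) reads
$$\operatorname{Cov}\big(f_1(Z),f_2(Z)\big)=\mathbb E\big[\nabla f_1(\lambda Z+\sqrt{1-\lambda^2}\,\tilde Z)\cdot\nabla f_2(Z)\big].$$
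Let $u$ be a smooth, compactly supported vector field. We apply the identity, conditionally on $J$, to the coordinates of $\nabla\log q$ and $u$. This is allowed because $\Gamma$ is bounded for fixed $x$. We get
$$\mathbb E[\nabla\log q\cdot u]-\mathbb E[v_J\cdot u]=\mathbb E\langle\Gamma(\tilde Y)-I_d,\,Du(Y)\rangle.$$
Since $\mathbb E[\nabla\log q\cdot u]=-\mathbb E\operatorname{tr}Du$, this becomes
$$\mathbb E[(v_J+\eta\nabla\log q)\cdot u]=-\mathbb E\langle S,Du(Y)\rangle.\tag{16}$$

We use the following facts on optimal maps (McCann, 1997). The map $\Phi$ is the gradient of a convex function, which is finite everywhere because $q>0$. Its distributional derivative is a positive semidefinite matrix measure. The density $D\Phi$ of the absolutely continuous part of this measure satisfies $q=(\rho\circ\Phi)\det D\Phi$ almost everywhere.

Let $\Phi_a$ be the mollification of $\Phi$ at scale $a$. Let $\varphi_K$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on the ball of radius $K$, with $|\nabla\varphi_K|\le1/K$. Apply (16) to $u=\varphi_K(\Phi_a-\mathrm{id})$.

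As $a\to0$, the maps $\Phi_a$ converge to $\Phi$ almost everywhere and stay locally bounded. Also $0\preceq D\Phi_a\to D\Phi$ almost everywhere. Since $S$ is bounded and $\Phi-\mathrm{id}\in L^2(q)$, the term containing $\nabla\varphi_K$ vanishes when we then let $K\to\infty$. Fatou's lemma, applied to the nonnegative term $\varphi_K\langle S,D\Phi_a\rangle$, and the bound $\|\nabla\log q(Y)\|\le\sqrt d$ give
$$\mathbb E[v_J\cdot(\Phi(Y)-Y)]\le\mathbb E\langle S,\,I_d-D\Phi(Y)\rangle+\eta\sqrt d\,W_2(q,\rho).\tag{17}$$

The matrix $A=S\,D\Phi/t$ has positive eigenvalues, so $\operatorname{tr}A\ge d+\log\det A$. Let $\kappa_j\ge\eta$ be the eigenvalues of $S$, and let $\psi(\kappa)=\kappa-t-t\log(\kappa/t)$. Then
$$\langle S,\,I_d-D\Phi(Y)\rangle\le\sum_j\psi(\kappa_j)+t\log\rho(\Phi(Y))-t\log q(Y).\tag{18}$$

**Step 2: the entropy terms.** Since $t\in(0,1)$ has mean $\theta$ and $\Phi(Y)\sim\rho$,
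$$\mathbb E[t\log\rho(\Phi(Y))]\le-\theta h(\rho)+\tfrac12\sigma(\rho).$$
By the definition of $t$,
$$-\mathbb E[t\log q(Y)]=h(q)+\mathbb E[r(\tilde Y)\log q(Y)].$$
By the Gaussian Poincaré inequality, both $\log q(Y)$ and $\log q(\tilde Y)$ are within $\sqrt d$ of $\mathbb E[\log q(Y)\mid J]$ in $L^2$. Hence
$$\mathbb E[r(\tilde Y)\log q(Y)]\le\mathbb E[r(\tilde Y)\log q(\tilde Y)]+2\sqrt d=\mathbb E[P\log q(Y)]+2\sqrt d.$$
By (2) and (13),
$$\mathbb E[P\log q(Y)]=-(1-\theta)H-\tfrac12(b-b')-\mathbb E[P\log P]\le-(1-\theta)H+c\sqrt d.$$
The last two terms of (18) therefore have total mean at most
$$h(q)-\theta h(\rho)-(1-\theta)H+\tfrac12\sigma(\rho)+c\sqrt d.$$
It remains to prove that $\mathbb E\sum_j\psi(\kappa_j)\le c\,\mathcal E(x)$.

**Step 3: near-isotropy of $S$.** Let $\chi(z)=\min(z^2/t,|z|)$. For $\kappa\ge\eta$ we have
$$\psi(\kappa)\le\big(1+\log(1/\eta)\big)\,\chi(\kappa-t).\tag{19}$$
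For $\kappa\ge t$, this follows from $y-\log(1+y)\le\min(y^2,y)$. For $\kappa<t$, put $y=1-\kappa/t$. Then
$$\psi(\kappa)=t\sum_{k\ge2}\frac{y^k}{k}\le ty^2\big(\tfrac12+\log(t/\kappa)\big),$$
and $ty^2=\chi(\kappa-t)$.

A crude bound follows from $\sum_j\chi(\kappa_j-t)\le\operatorname{tr}S+td$ and (12):
$$\mathbb E\Big[\sum_j\chi(\kappa_j-t)\,\Big|\,\lambda\Big]\le3d.\tag{20}$$

For a finer bound, (11) gives the decomposition
$$\Gamma-sI_d=D(s\nabla\log q)-\nabla\log q\,\nabla s^\top+r\Gamma.$$
Fix $(J,Z,\lambda)$ and use orthonormal coordinates in which $S$ is diagonal. Write $\kappa_j-t=a_j+a_j'$, where
$$a_j=\tilde{\mathbb E}\big[\partial_j(s\,\partial_j\log q)(\tilde Y)\big].$$
By (14), $|\nabla\log q|\,|\nabla s|\le s|\nabla\log q|^2+r\operatorname{tr}\Gamma$. Consequently
$$\mathbb E\Big[\sum_j|a_j'|\,\Big|\,\lambda\Big]\le\eta d+R+2b'.\tag{21}$$

Let $\omega=(1-\lambda^2)^{-1/2}$. Gaussian integration by parts in $\tilde Z$ gives $a_j=\omega\,\tilde{\mathbb E}[(s\,\partial_j\log q)(\tilde Y)\,\tilde Z_j]$. By Cauchy–Schwarz,
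$$a_j^2\le\omega^2A_j(t+B_j),\qquad A_j=\tilde{\mathbb E}\big[(s\,(\partial_j\log q)^2)(\tilde Y)\big],\qquad B_j=\tilde{\mathbb E}\big[s(\tilde Y)(\tilde Z_j^2-1)\big].$$
The variables $(\tilde Z_j^2-1)/\sqrt2$ are centered and orthonormal, and $s\in[0,1]$. Bessel's inequality gives $\sum_jB_j^2\le1/2$, so $\sum_j|B_j|\le\sqrt d$. There are two cases for each $j$.

- If $B_j\le t$, then $\chi(a_j)\le a_j^2/t\le2\omega^2A_j$.
- If $B_j>t$, then $\chi(a_j)\le|a_j|\le\sqrt{2\omega^2A_jB_j}\le\omega^2A_j+B_j/2$.

Since $\mathbb E[\sum_jA_j\mid\lambda]=R$, we obtain
$$\mathbb E\Big[\sum_j\chi(a_j)\,\Big|\,\lambda\Big]\le2\omega^2R+\sqrt d.$$
Comparing $|a|$ with $|a'|$ shows that $\chi(a+a')\le4\chi(a)+2|a'|$. With (21) and (13), this gives
$$\mathbb E\Big[\sum_j\chi(\kappa_j-t)\,\Big|\,\lambda\Big]\le\frac{c\,(R+\eta d+\sqrt d)}{1-\lambda}.\tag{22}$$

We integrate (22) over $\lambda\le1-\eta$ and (20) over $\lambda>1-\eta$. By (19),
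$$\mathbb E\sum_j\psi(\kappa_j)\le c\log^2(1/\eta)\,\big(R+\eta d+\sqrt d\big)\le c\,\mathcal E(x).$$
Together with (17), (18) and Step 2, this proves Proposition 2. ∎

### C Lemmas for the proof of Theorem 3

We return to the original units.

*Proof of Lemma 4.* The iteration expands volume in $\mathbb R^{nd}$ at rough configurations, while the volume available to the iterates is limited.

**Expansion.** By Proposition 1, $\gamma Dg$ has operator norm at most $\epsilon^2\le1/4$. So $x\mapsto x-\gamma g(x)$ is injective.

The eigenvalues of $\epsilon^2Dg$ are at least $-2$, and their sum is at most $2nd$. Their absolute values therefore sum to at most $6nd$, and their squares to at most $6Mnd$. We use $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, together with $\gamma\le\epsilon^4/M$ and the trace bound of Proposition 1. This gives
$$\log\det\big(I-\gamma Dg(x)\big)\ge\gamma n\Big(\frac{R(x)-6\sqrt d}{\epsilon^2}-7d\Big).\tag{23}$$

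**Confinement.** Let $y^0=0$ and $y^{l+1}=y^l-\gamma\nabla V_\epsilon(y^l)$. Put $m_l=\frac1n\sum_i|x_i^l-y^l|^2$. At the configuration $x^l$,
$$-\mathbb E[v_J\cdot(X-y^l)]=\epsilon^{-2}\big\|X-\mathbb E[X\mid Y]\big\|^2\le d.$$
With (4), this gives $\|X-y^l-\gamma v_J\|^2\le m_l+3\gamma d$. Since $\nabla V_\epsilon$ is $1$-Lipschitz,
$$m_{l+1}\le(1+\gamma)^2(m_l+3\gamma d).$$
Hence $m_{l+1}+3d\le(1+\gamma)^3(m_l+3d)$, and $m_K\le e^{3\gamma K}(m_0+3d)$.

By the chi-square tail bound, the event $\Omega=\{m_0\le4\zeta^2d\}$ has probability at least $1-e^{-nd/2}$. On $\Omega$, the point $x^K$ lies in a fixed ball of $\mathbb R^{nd}$ with squared radius $nd\,e^{3\gamma K}(4\zeta^2+3)$. This ball has volume at most
$$\big(2\pi e^{1+3\gamma K}(4\zeta^2+3)\big)^{nd/2}.$$

**Conclusion.** Let $\mathcal J$ be the Jacobian determinant of the injective map $x^0\mapsto x^K$. The density of $x^0$ is at most $(2\pi\zeta^2)^{-nd/2}$. A change of variables gives
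$$\mathbb P\big(\Omega\cap\{\log\mathcal J\ge nd\,a\}\big)\le\big(e^{1+3\gamma K}(4+3/\zeta^2)\big)^{nd/2}\,e^{-nd\,a}.$$
The right side equals $e^{-nd}$ for $a=1+\frac12\big(1+3\gamma K+\log(4+3/\zeta^2)\big)$.

Thus $\log\mathcal J<nd\,a$ with probability at least $1-2e^{-d}$. Summing (23) along the trajectory, we get on this event
$$\gamma\sum_{l<K}R(x^l)\le6\sqrt d\,\gamma K+\epsilon^2d\,(7\gamma K+a).$$
The lemma follows from the definition of $\mathcal E$. ∎

*Proof of Lemma 5.* By scaling, take $\zeta=1$. Let $\hat\mu$ be the empirical measure of the $x_i^0$, let $a=n^{-2/d}$, and set
$$\hat q=\frac1n\sum_i\mathcal N\big(\sqrt{1-a}\,x_i^0,\ aI_d\big).$$
Coupling each atom with its component gives $\mathbb E\,W_2^2(\hat\mu,\hat q)\le2ad$.

Let $Y'=\sqrt{1-a}\,x_1^0+\sqrt a\,Z$, which is standard Gaussian. By symmetry, $\mathbb E\,\mathrm{KL}(\hat q|k_1)=\mathbb E\log(\hat q/k_1)(Y')$. The first component contributes $e^{(|Y'|^2-|Z|^2)/2}$ to this ratio. Given $(x_1^0,Z)$, the other components contribute at most $1$ in mean. Jensen's inequality gives
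$$\mathbb E\,\mathrm{KL}(\hat q|k_1)\le\mathbb E\log\big(1+e^{(|Y'|^2-|Z|^2)/2}\big)\le\log2+\sqrt{2d}.$$

Talagrand's (1996) inequality $W_2^2(\cdot,k_1)\le2\,\mathrm{KL}(\cdot|k_1)$ now yields $\mathbb E\,W_2(\hat\mu,k_1)\le c(\sqrt{ad}+d^{1/4})$. The map $x^0\mapsto W_2(\hat\mu,k_1)$ is $n^{-1/2}$-Lipschitz. By Gaussian concentration, it exceeds its mean by $d^{1/4}$ with probability at most $e^{-n\sqrt d/2}\le e^{-\sqrt d}$. ∎
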